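\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\spa}{\operatorname{sp}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\title{The price of small entries in sparse null bases:\\ from forests to bounded treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Jaume, Molina, Pastine, and Safe (2017) proved that the null space of the adjacency matrix of a forest has a basis that is both sparsest and a $\{-1,0,1\}$-basis. We show that these two requirements can be far from compatible in graphs of bounded treewidth, even when a $\{-1,0,1\}$-basis exists and larger entries are tolerated. For every $q$, we construct arbitrarily large $n$-vertex graphs of treewidth $2$ whose null space has a $\{-1,0,1\}$-basis and also a basis with at most $3n$ nonzeros, while every basis with entries in $\{-q,\ldots,q\}$ has $n^{1+\Omega(1/(q^2\log 2q))}$ nonzeros. For a large enough constant treewidth, depending on $q$ and $\varepsilon$, the gap becomes $O(n)$ against $n^{2-\varepsilon}$. Conversely, for fixed $q\geq2$ and fixed treewidth $w$, if a $\{-1,0,1\}$-basis exists, then restricting the entries to $\{-q,\ldots,q\}$ costs a factor of at most $n^{O(w/q)}$. If the maximum degree $\Delta\geq3$ and the treewidth $w\geq2$ are both fixed, the worst-case factor is $\Theta(n)$ for $q=1$ and $\Theta(\log n)$ for every fixed $q\geq2$. Both orders are attained by cacti.
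\end{abstract}

\section{Introduction}

The \emph{null space} $\N(G)$ of a graph $G$ is the kernel of its adjacency matrix, and a basis of $\N(G)$ is a \emph{null basis} of $G$. Such a basis may be simple in two senses. It may be \emph{sparsest}, meaning that its total number of nonzeros is minimum; for general matrices, such bases are hard to find or approximate~\cite{CP,GN}. Or it may have all its entries in $\{-1,0,1\}$. Bases of the second kind exist for forests~\cite{AAGK,SS05} and cographs~\cite{San}, and their existence for unicyclic graphs was studied in~\cite{SS07}. Jaume, Molina, Pastine, and Safe~\cite{JMPS} proved that every forest has a null basis that is simple in both senses at once, and they computed one in optimal time. Jaume and Pastine~\cite{JP} carried the sparsity part of this result over to acyclic matrices with zero diagonal.

We ask how much of the theorem of~\cite{JMPS} survives in graphs that are close to forests. To rule out the obvious obstruction, we consider only \emph{admissible} graphs: those whose null space is nonzero and has a $\{-1,0,1\}$-basis. We also relax both requirements. A \emph{$q$-vector} is a vector with entries in $\{-q,\ldots,q\}\subseteq\mathbb Z$, and a \emph{$q$-basis} is a basis of $q$-vectors. Let $\spa(G)$ be the least number of nonzeros in a basis of $\N(G)$, and $\spa_q(G)$ the least number in a $q$-basis. We call $\spa_q(G)/\spa(G)$ the \emph{price} of the bound $q$. By~\cite{JMPS}, on admissible graphs of treewidth $1$ the price is $1$ for every $q$.

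Our main result (Theorem~\ref{thm:main}) is that from treewidth $2$ on, every constant bound has a polynomial price. For all $q\geq1$ and $w\geq2$, there are arbitrarily large admissible bipartite graphs $G$ on $n$ vertices, of treewidth at most $w$, with
\[
 \spa(G)\leq(w+1)n\qquad\text{and}\qquad
 \spa_q(G)\geq n^{1+w/(w+6000q^2\ln 8q)}.
\]
So no algorithm can list the nonzeros of a $q$-basis of these graphs in time near-linear in $n+\spa(G)$. In the other direction, for fixed $w$ and $q\geq2$ the price on admissible graphs is $O(n^{9(w+1)/q}\log n)$. The worst-case exponent of the price is thus near $1$ when $w\gg q^2\log q$ and near $0$ when $w\ll q$. We do not determine it exactly. We also show that, at treewidth $2$, entries of size $\log n$ guarantee a polylogarithmic price, while entries of size $(\log n)^{1/2-\varepsilon}$ do not. For bounded degree and treewidth and fixed $q$, we find the exact order of the worst-case price.

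Bases that are both sparse and of small height have been studied in connection with Siegel's lemma~\cite{FF,FGK}. For instance, Forst and Fukshansky~\cite{FF} show that an $L$-dimensional subspace of $\mathbb Q^n$ has a basis of vectors with at most $n-L+1$ nonzeros each and height at most that of the subspace. That result makes no comparison with a sparsest basis. For cycle spaces, bounded treewidth does yield bases of cycles with linear total size, by a theorem of Geniet and Giocanti~\cite{GG}. We know of no earlier lower bound on the price for admissible graphs.

Section~\ref{sec:prel} collects the definitions and the results we quote. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:cacti} gives two families of cacti that settle the case of bounded degree. Section~\ref{sec:lower} contains the main construction.

\section{Preliminaries}\label{sec:prel}

Graphs are finite and simple, and $n$ denotes the number of vertices of the graph at hand. We write $[k]=\{1,\ldots,k\}$, and $e_1,e_2,\ldots$ for the standard unit vectors. The neighborhood of a vertex $v$ is $N_G(v)$. For $z:V(G)\to\R$ and $Y\subseteq V(G)$, let $z(Y)=\sum_{v\in Y}z(v)$. Thus $z\in\N(G)$ if and only if $z(N_G(v))=0$ for every $v$; we call this condition the \emph{equation at $v$}.

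A \emph{tree decomposition} of $G$ assigns a \emph{bag} $X_a\subseteq V(G)$ to each node $a$ of a tree, so that each edge lies in some bag and the bags containing any given vertex form a nonempty subtree. The \emph{treewidth} is the least $w$ for which all bags can have size at most $w+1$. A \emph{cactus} is a connected graph in which no edge lies on two cycles. Cacti have treewidth at most $2$.

\begin{thm}[\cite{Bod}]\label{thm:balanced}
A graph on $n\geq2$ vertices with treewidth at most $w$ has a rooted tree decomposition of depth $O(\log n)$ in which each node has at most two children and each bag has size at most $3w+3$. The implied constant is absolute.
\end{thm}

\begin{thm}[\cite{Hoe}]\label{thm:hoeffding}
If $X$ is a sum of $k$ independent random variables with values in $\{-1,1\}$, then $\Pr(|X-\mathbb EX|>\varepsilon k)\leq2\exp(-\varepsilon^2k/2)$ for every $\varepsilon>0$.
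\end{thm}

All our examples are bipartite, and the next lemma lets us work on one side only.

\begin{lem}\label{lem:side}
Let $G$ be bipartite with sides $S$ and $R$. If the vectors of $\N(G)$ that vanish on $R$ form a space of dimension $|S|-|R|$, then every vector of $\N(G)$ vanishes on $R$.
\end{lem}
\begin{proof}
By hypothesis, the $R\times S$ block of the adjacency matrix has rank $|R|$. Hence its transpose has trivial kernel, and this kernel contains the restriction to $R$ of every vector of $\N(G)$.
\end{proof}

\section{Building a sparse $q$-basis for $q\geq2$}\label{sec:upper}

In this section, $q\geq2$ and $G$ is an admissible graph of maximum degree at most $\Delta$, where $\Delta\geq1$. We combine recursive dissection with an equal-subset-sums argument of the kind used for Siegel's lemma and in~\cite{ES}.

Let $Y\subseteq V(G)$. We denote by $\partial Y$ the set of vertices outside $Y$ having a neighbor in $Y$, and by $z_Y$ the vector that equals $z$ on $Y$ and $0$ elsewhere. Let $K(Y)$ be the space of vectors of $\N(G)$ that vanish outside $Y$, and let $W(Y)$ be the span of the $q$-vectors in $K(Y)$.

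\begin{rmk}\label{rmk:cut}
If $z\in\N(G)$ and $z(v)=z(N_G(v)\cap Y)=0$ for each $v\in\partial Y$, then $z_Y\in K(Y)$. Indeed, the first condition gives the equations at the vertices of $Y$, the second gives those at $\partial Y$, and no other vertex has a neighbor in $Y$.
\end{rmk}

\begin{lem}\label{lem:deficiency}
If $|\partial Y|\leq b$, then $\dim K(Y)-\dim W(Y)\leq q(3q^2\Delta)^{3b/q}$.
\end{lem}
\begin{proof}
Let $k=\dim K(Y)-\dim W(Y)$ and $g=\lfloor q/2\rfloor\geq q/3$. We may assume $k\geq g$. Since $G$ is admissible, the vectors $z_Y$, where $z$ ranges over the $1$-vectors of $\N(G)$, span a space containing $K(Y)$. So there are $1$-vectors $z^1,\ldots,z^k\in\N(G)$ such that $z^1_Y,\ldots,z^k_Y$ are linearly independent modulo $W(Y)$.

For each $I\subseteq[k]$ of size $g$, let $z^I=\sum_{i\in I}z^i$, and record the integers $z^I(v)$ and $z^I(N_G(v)\cap Y)$ for all $v\in\partial Y$. There are at most $((2g+1)(2g\Delta+1))^b\leq(3q^2\Delta)^b$ possible records. If two sets $I\neq I'$ had the same record, then $(z^I-z^{I'})_Y$ would be a $q$-vector in $K(Y)$ by Remark~\ref{rmk:cut}, contradicting independence modulo $W(Y)$. Therefore $(k/g)^g\leq\binom kg\leq(3q^2\Delta)^b$, and the bound follows.
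\end{proof}

\begin{thm}\label{thm:upper}
Let $q\geq2$. If $G$ is an admissible graph on $n\geq2$ vertices with treewidth at most $w$ and maximum degree at most $\Delta$, then
\[
 \spa_q(G)=O\Bigl(\bigl(w+q(3q^2\Delta)^{9(w+1)/q}\bigr)\log n\Bigr)\cdot\spa(G),
\]
where the implied constant is absolute.
\end{thm}
\begin{proof}
Let $b=3w+3$ and $D=q(3q^2\Delta)^{3b/q}$, and take a decomposition as in Theorem~\ref{thm:balanced}. For a node $a$, let $Y_a$ be the union of the bags in the subtree of $a$, minus the bag of the parent of $a$ (if any). Then $\partial Y_a$ lies in the bag of the parent, and $Y_a=V(G)$ at the root. If $a'$ and $a''$ are the children of $a$, then $Y_a-X_a$ is the disjoint union of $Y_{a'}$ and $Y_{a''}$, where a missing child contributes the empty set. In particular, the sets $Y_a$ at any one depth are pairwise disjoint.

Suppose $z\in K(Y_a)$ satisfies the at most $2b$ linear conditions $z(v)=z(N_G(v)\cap Y_{a'})=0$ for $v\in X_a$. By Remark~\ref{rmk:cut}, $z\in K(Y_{a'})\oplus K(Y_{a''})$. Together with Lemma~\ref{lem:deficiency}, this gives
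\[
 \dim W(Y_a)\leq\dim K(Y_a)\leq\dim W(Y_{a'})+\dim W(Y_{a''})+2D+2b.
\]
Hence the union of $q$-bases of $W(Y_{a'})$ and $W(Y_{a''})$ extends to a $q$-basis of $W(Y_a)$ by adding at most $2D+2b$ vectors. Working up from the leaves, we obtain a $q$-basis of $W(V(G))=\N(G)$.

Let $S$ be the set of vertices at which some vector of $\N(G)$ is nonzero, so that $|S|\leq\spa(G)$. A vector added at $a$ has at most $|Y_a\cap S|$ nonzeros. Each of the $O(\log n)$ depths therefore contributes at most $(2D+2b)\spa(G)$ nonzeros.
\end{proof}

Taking $\Delta=n$ gives the following.

\begin{cor}\label{cor:upper}
On admissible graphs of treewidth at most a fixed $w$, the price is $O(n^{9(w+1)/q}\log n)$ for each fixed $q\geq2$, and it is $O(\log^2n)$ for $q=\lceil\ln n\rceil$.
\end{cor}

\section{Forcing dense bases in cacti}\label{sec:cacti}

A \emph{hexagon on $(x,y)$ with top $u$} is a cycle $u\,r_1\,v\,r_2\,v'\,r_3\,u$ together with the edges $r_1x$ and $r_3y$, where $r_1,r_2,r_3,v,v'$ are new vertices. The equations at $r_1,r_2,r_3$ are equivalent to
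\begin{equation}\label{eq:hex}
 z(u)=-\frac{z(x)+z(y)}2,\qquad z(v)=-z(v')=\frac{z(y)-z(x)}2.
\end{equation}

\begin{thm}\label{thm:quadratic}
For each $k\geq1$, there is an admissible bipartite cactus $G$ of maximum degree $3$ with $9k+1$ vertices and $k$ cycles such that $\spa(G)\leq\spa_2(G)\leq7k+1$ and $\spa_1(G)=3k^2+5k+1$.
\end{thm}
\begin{proof}
Take a path $x_0c_1x_1\cdots c_kx_k$. For each $i\in[k]$, add new vertices $y_i$ and $u_i$ and a hexagon on $(x_i,y_i)$ with top $u_i$. Let $R$ consist of the $c_i$ and the vertices $r_1,r_2,r_3$ of all hexagons, and let $S$ be the other side. Then $|S|-|R|=k+1$. A null vector vanishing on $R$ is freely determined by its values at $x_0,y_1,\ldots,y_k$, through $z(x_i)=(-1)^iz(x_0)$ and~\eqref{eq:hex}. By Lemma~\ref{lem:side}, there are no other null vectors.

By~\eqref{eq:hex}, an integer null vector has $z(y_i)\equiv z(x_0)\pmod2$ for all $i$. So the nonzero $1$-vectors of $\N(G)$ are exactly the null vectors with $z(x_0),z(y_1),\ldots,z(y_k)\in\{-1,1\}$. Such a vector has $3k+1+|\{i:z(y_i)\neq z(x_i)\}|$ nonzeros. Up to sign, only one of them, say $z_0$, has $3k+1$ nonzeros. Let $z_i$ be the null vector obtained from $z_0$ by changing the sign of the free value at $y_i$. Then $z_0,\ldots,z_k$ is a $1$-basis, and $\spa_1(G)=(3k+1)+k(3k+2)$. Finally, each $z_0-z_i$ is a $2$-vector with $4$ nonzeros, and these vectors together with $z_0$ form a basis.
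\end{proof}

The case $k=1$ shows that a single cycle can prevent an admissible graph from having a null basis that is both sparsest and a $\{-1,0,1\}$-basis. The next family is modeled on the Haar basis.

\begin{thm}\label{thm:haar}
For each $h\geq1$, there is an admissible bipartite cactus $G$ of maximum degree $3$ with $n=7\cdot2^h-6$ vertices such that $\spa(G)\leq2n$ and $\spa_q(G)\geq(h+1)2^h/(2q)$ for every $q\geq1$.
\end{thm}
\begin{proof}
Take the nodes of a complete binary tree of height $h$, without its edges. For each internal node $u$ with children $x$ and $y$, add a hexagon on $(x,y)$ with top $u$. The sides have sizes $4\cdot2^h-3$ and $3\cdot2^h-3$. By~\eqref{eq:hex} and Lemma~\ref{lem:side}, a null vector is freely determined by its values on the $2^h$ leaves. Its value at a node of height $j$ is $(-1)^j$ times the average of the leaves below that node. We describe null vectors by their values on the leaves.

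Take the all-ones vector and, for each internal node, the vector that is $1$ below its left child, $-1$ below its right child, and $0$ elsewhere. These form a basis, and by~\eqref{eq:hex} they extend to $1$-vectors. So $G$ is admissible.

For each internal node, of height $j$ say, choose a leaf below each child and take the difference of their indicator vectors. The corresponding null vector has at most $2+3(2j-1)\leq6j$ nonzeros. The chosen pairs form a spanning tree on the leaves, so the indicator of one leaf completes these vectors to a basis. Thus $\spa(G)\leq3h+1+\sum_{j=1}^h6j2^{h-j}=12\cdot2^h-3h-11\leq2n$.

Now fix a $q$-basis. For a vector $z$ in it, let $H(z)$ be the set of heights of the nodes at which $z$ is nonzero. The values at the nodes of height $j$ are independent linear forms on $\N(G)$, so $j\in H(z)$ for at least $2^{h-j}$ basis vectors $z$. If $j\in H(z)$, then the leaves below some node sum to a nonzero multiple of $2^j$, so $z$ has at least $2^j/q$ nonzeros. Using the largest such $j$, we see that $z$ has at least $\frac1{2q}\sum_{j\in H(z)}2^j$ nonzeros. Summing over the basis gives at least $\frac1{2q}\sum_{j=0}^h2^{h-j}2^j$.
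\end{proof}

Every admissible graph satisfies $\spa_1(G)\leq n\dim\N(G)\leq n\spa(G)$. Theorems~\ref{thm:upper}, \ref{thm:quadratic}, and~\ref{thm:haar} now give matching bounds.

\begin{cor}\label{cor:degree}
Fix $w\geq2$ and $\Delta\geq3$. Over the admissible graphs with at most $n$ vertices, treewidth at most $w$, and maximum degree at most $\Delta$, the largest price is $\Theta(n)$ for $q=1$ and $\Theta(\log n)$ for each fixed $q\geq2$.
\end{cor}

\section{Forcing dense $q$-bases for every $q$}\label{sec:lower}

We now show that, without a degree bound, no constant $q$ avoids a polynomial price. The following notation is fixed until Subsection~\ref{ssec:main}, where the parameters are chosen.
\begin{itemize}\renewcommand\labelitemi{--}
 \item $q$ and $T$ are positive integers, and $B=8q$. The treewidth will be at most $T+1$.

 \item $m$ and $t$ are positive integers such that
 \begin{equation}\label{eq:param}
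  m\mid t,\qquad T\mid t,\qquad m\geq4B^2\ln(Bt).
 \end{equation}
 In particular, $t\geq4B^2\geq256$. The set $[t]$ is partitioned into blocks $I_1,\ldots,I_m$ of equal size.

 \item $J=\lfloor\exp(t/(4B^2))/(Bt)\rfloor$ and $d=JBt$. By~\eqref{eq:param}, $J\geq1$, and so
 \begin{equation}\label{eq:d}
  \tfrac12\exp\bigl(t/(4B^2)\bigr)\leq d\leq\exp\bigl(t/(4B^2)\bigr).
 \end{equation}

 \item The elements of $[d]$ are called \emph{steps}. We identify the step $i=(a-1)Bt+(j-1)t+k$ with the triple $(a,j,k)\in[J]\times[B]\times[t]$, and call $a$ its \emph{phase}. We denote by $\nu(i)$ the element of $[T]$ congruent to $i$, and hence to $k$, modulo $T$.
\end{itemize}

The plan is to build a banded linear system with $t$ inputs and $d$ steps, each of which rounds a number to an integer. Its bounded integer solutions will be determined by their inputs, and yet they will span all $t+d$ dimensions of the real solution space. In the graph, a nonzero input will cost about $n/t$ nonzeros, so a $q$-basis will need about $dn/t$. Subsection~\ref{ssec:vectors} provides the inputs of the spanning solutions, Subsection~\ref{ssec:system} builds the system, and Subsection~\ref{ssec:graph} turns it into a graph.

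\subsection{Nearly orthogonal sign vectors}\label{ssec:vectors}

It is well known that there are exponentially many nearly orthogonal sign vectors, so that an identity matrix is entrywise close to a matrix of logarithmic rank (see~\cite{Alon}). We need a version with some additional structure.

\begin{lem}\label{lem:vectors}
There are vectors $\sigma_{j,k}\in\{-1,1\}^m$, for $j\in[B]$ and $k\in[t]$, and $\xi_a\in\{-1,1\}^t$, for $a\in[J]$, such that:
\begin{enumerate}[(i)]
 \item $\sum_{j=1}^B\sigma_{j,k}=0$ for each $k$;
 \item if, for each step $i=(a,j,k)$, the vector $y_i\in\{-1,1\}^t$ is given by $y_i(s)=\sigma_{j,k}(l)\,\xi_a(s)$ for $s\in I_l$, then $|\langle y_i,y_h\rangle|\leq3t/B$ whenever $i\neq h$.
\end{enumerate}
\end{lem}
\begin{proof}
Independently for each $k$ and $l$, choose $(\sigma_{j,k}(l))_{j\in[B]}$ uniformly among the sign vectors with sum $0$. This gives (i). For $(j,k)\neq(j',k')$, the product $\langle\sigma_{j,k},\sigma_{j',k'}\rangle$ is a sum of $m$ independent signs, and its mean is $0$ or $-m/(B-1)$. By Theorem~\ref{thm:hoeffding} and~\eqref{eq:param}, it deviates from its mean by more than $m/B$ with probability at most $2/(Bt)^2$. There are fewer than $(Bt)^2/2$ pairs, so we can fix a choice in which all these products have absolute value at most $3m/B$. This gives (ii) for steps in the same phase, since for them $\langle y_i,y_h\rangle=(t/m)\langle\sigma_{j,k},\sigma_{j',k'}\rangle$.

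Now choose the $\xi_a$ uniformly and independently. For steps in different phases, $\langle y_i,y_h\rangle$ is a sum of $t$ independent uniform signs. By Theorem~\ref{thm:hoeffding} and~\eqref{eq:d}, its absolute value exceeds $t/B$ with probability at most $2/d^2$. There are fewer than $d^2/2$ pairs, so some choice satisfies (ii).
\end{proof}

\subsection{A rounding system}\label{ssec:system}

A \emph{rounding system} consists of a positive multiple $P$ of $B$, numbers $\theta_1,\ldots,\theta_d\in\{1/P,2/P,\ldots,1\}$, integers $\beta_1,\ldots,\beta_d$, and linear forms $C_1,\ldots,C_T$ on $\R^t$ with integer coefficients. A \emph{solution} is a triple $(x,u,f)\in\R^t\times\R^d\times\R^d$ such that, for each step $i$,
\begin{equation}\label{eq:system}
 \theta_iZ_i=u_i+f_i,\qquad\text{where}\quad Z_i=C_{\nu(i)}(x)+\sum_{h<i}\beta_hf_h.
\end{equation}
The vectors $x$ and $f$ are free and determine $u$, so the solutions form a space of dimension $t+d$. A solution is \emph{small} if $x\in\{-1,0,1\}^t$ and, for each $i$,
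\[
 u_i\in\mathbb Z,\qquad|u_i|\leq P^3,\qquad Pf_i\in\mathbb Z,\qquad|f_i|\leq6/B.
\]

\begin{lem}\label{lem:system}
There is a rounding system whose solution space has a basis of small solutions, such that $t^6<P\leq B^{t/T}t^{8m}$ and all the $\beta_i$ and all the coefficients of the $C_\nu$ have absolute value at most $3BP^2$.
\end{lem}

The idea is as follows. The integer $Z_i$ stores coordinates of $x$ as digits modulo a power of $B$. It also stores two banks of $m$ numbers modulo primes. From one bank, step $i$ reads an approximation to $\langle y_i,x\rangle/t$. This is near $1$ for $x=y_i$ and near $0$ for the other inputs that we use, so each step contributes a new dimension. At the same time, the steps of a phase read $x$ and update the other bank for the next phase. The two tasks do not interfere because of Lemma~\ref{lem:vectors}(i).

\begin{proof}
We first define the system, and then exhibit the basis.

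\emph{Moduli.} Since $t\geq256$, there are at least $t^4/(4\ln t)\geq2t^3$ primes below $t^4$. So we can choose $2m$ distinct primes $p_{0,l},p_{1,l}$, for $l\in[m]$, between $t^3$ and $t^4$. None of them divides $B$. For an integer $a$, let $p_{a,l}=p_{a\bmod2,\,l}$. Put
\[
 Q=B^{t/T},\qquad P_a=Q\prod_lp_{a,l},\qquad P=Q\prod_lp_{0,l}\,p_{1,l}.
\]
Then $P$ satisfies the stated bounds. By the Chinese remainder theorem, choose integers $\kappa\in[0,P)$ and $\kappa_{a,l}\in[0,P^2)$, the latter depending only on $l$ and the parity of $a$, with
\[
 \kappa\equiv1\!\!\pmod Q,\qquad (P/Q)\mid\kappa,\qquad
 \kappa_{a,l}\equiv1\!\!\pmod{p_{a,l}},\qquad (P/p_{a,l})^2\mid\kappa_{a,l}.
\]
Let $\lambda_{a,l}=\lfloor p_{a,l}/(Bt)\rfloor/p_{a,l}$. Then $\lambda_{a,l}\geq0$ and $0\leq1/(Bt)-\lambda_{a,l}\leq t^{-3}$.

\emph{Linear forms.} For $a\in[J]$, let $\alpha_{a,l}(x)=\sum_{s\in I_l}\xi_a(s)x_s$, and let $\alpha_{0,l}=\alpha_{J+1,l}=0$. For each step $i=(a,j,k)$,
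\begin{equation}\label{eq:inner}
 \langle y_i,x\rangle=\sum_l\sigma_{j,k}(l)\,\alpha_{a,l}(x).
\end{equation}
For $\nu\in[T]$, let $X_\nu(x)=\sum_{g=1}^{t/T}B^{g-1}x_{\nu+(g-1)T}$. Define $\rho_k(x)=(x_k+\rho_{k-T}(x))/B$ for $k\in[t]$, where $\rho_k=0$ for $k\leq0$. If $x\in\{-1,0,1\}^t$ and $k=\nu+(g-1)T$, then
\begin{equation}\label{eq:rho}
 \rho_k(x)\equiv B^{-g}X_\nu(x)\pmod1
 \qquad\text{and}\qquad|\rho_k(x)|\leq\frac1{B-1}\leq\frac2B.
\end{equation}
Substituting $x_k=B\rho_k-\rho_{k-T}$, we obtain integers $\gamma_{a,k,l}$ such that
\begin{equation}\label{eq:gamma}
 \alpha_{a+1,l}-\alpha_{a-1,l}=\sum_{k=1}^t\gamma_{a,k,l}\,\rho_k\qquad(a\in[J],\ l\in[m]).
\end{equation}
The coefficients of the left side have absolute value at most $2$ and vanish outside $I_l$. Hence $\sum_l|\gamma_{a,k,l}|\leq2B+2\leq3B$ for all $a$ and $k$.

\emph{The system.} For $i=(a,j,k)$, define $\theta_i\in(0,1]$ and $\beta_i$ by
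\[
 \theta_i\equiv B^{-\lceil k/T\rceil}+\sum_l\sigma_{j,k}(l)\,\lambda_{a,l}\pmod1,
 \qquad
 \beta_i=\sum_l\kappa_{a+1,l}\,\gamma_{a,k,l},
\]
and let $C_\nu=\kappa X_\nu+B\sum_l\kappa_{1,l}\,\alpha_{1,l}$. Then $P\theta_i$ is an integer, and the stated bounds on $\beta_i$ and $C_\nu$ hold. Moreover, $P_a^2$ divides $\beta_i$ for each step $i$ of phase $a$.

\emph{The basis.} Given $(x,\delta)\in\R^t\times\R^d$, let $A_{0,l}=0$ and $A_{1,l}=B\alpha_{1,l}(x)$. For $a=1,\ldots,J$ in turn, define
\begin{align}
 f_i&=\rho_k(x)+\sum_l\sigma_{j,k}(l)\,\lambda_{a,l}A_{a,l}-\delta_i\qquad\text{for each }i=(a,j,k),\label{eq:f}\\
 A_{a+1,l}&=A_{a-1,l}+\sum_{j,k}\gamma_{a,k,l}\,f_{(a,j,k)}.\label{eq:A}
\end{align}
Then define $u$ by~\eqref{eq:system}. The map $(x,\delta)\mapsto(x,u,f)$ is linear. It is injective, because $x$ and $f$ determine all the $A_{a,l}$ by~\eqref{eq:A}, and then $\delta$ by~\eqref{eq:f}. So it is an isomorphism onto the solution space. The pairs
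\[
 (e_s,0)\quad(s\in[t])\qquad\text{and}\qquad(y_h,e_h)\quad(h\in[d])
\]
form a basis of $\R^t\times\R^d$. Let $(x,\delta)$ be one of them. It remains to show that the corresponding solution is small.

\textbf{Claim 1:} \emph{Each $A_{a,l}$ is an integer, and $\sum_l|A_{a,l}-B\alpha_{a,l}(x)|\leq3B$ for each $a$.} Let $E_{a,l}=A_{a,l}-B\alpha_{a,l}(x)$, so that $E_{0,l}=E_{1,l}=0$. By~\eqref{eq:f} and Lemma~\ref{lem:vectors}(i),
\[
 \sum_jf_{(a,j,k)}=B\rho_k(x)-\sum_j\delta_{(a,j,k)}.
\]
Substituting this in~\eqref{eq:A} and using~\eqref{eq:gamma}, we get
\[
 E_{a+1,l}=E_{a-1,l}-\sum_{j,k}\gamma_{a,k,l}\,\delta_{(a,j,k)}.
\]
If $\delta=0$, then all the $E_{a,l}$ vanish. If $\delta=e_h$ with $h=(a',j',k')$, then for each $a$ the vector $(E_{a,l})_l$ is either $0$ or $(-\gamma_{a',k',l})_l$. The claim follows.

\textbf{Claim 2:} \emph{For each step $i=(a,j,k)$, $P_af_i$ is an integer and $|f_i|\leq6/B$.} The numbers $Q\rho_k(x)$, $p_{a,l}\lambda_{a,l}$, $A_{a,l}$, and $\delta_i$ are integers, which gives the first assertion. By~\eqref{eq:inner} and~\eqref{eq:f},
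\[
 f_i=\rho_k(x)+\Bigl(\frac{\langle y_i,x\rangle}t-\delta_i\Bigr)
 +\sum_l\sigma_{j,k}(l)\Bigl(\lambda_{a,l}E_{a,l}+\Bigl(\lambda_{a,l}-\frac1{Bt}\Bigr)B\alpha_{a,l}(x)\Bigr).
\]
We bound the three terms in absolute value. The first is at most $2/B$. The second is $1/t$ for a pair $(e_s,0)$, it is $0$ for $(y_i,e_i)$, and it is at most $3/B$ for $(y_h,e_h)$ with $h\neq i$, by Lemma~\ref{lem:vectors}(ii). By Claim~1 and $\sum_l|\alpha_{a,l}(x)|\leq t$, the third is at most $3/t+B/t^2\leq4/t\leq1/B$. This proves the claim.

\textbf{Claim 3:} \emph{For each step $i=(a,j,k)$, $u_i$ is an integer and $|u_i|\leq P^3$.} Let
\[
 Y_a=\sum_l(\kappa_{a,l}A_{a,l}+\kappa_{a-1,l}A_{a-1,l}).
\]
Then $C_\nu(x)=\kappa X_\nu(x)+Y_1$. Since $\kappa_{a+1,l}=\kappa_{a-1,l}$, equation~\eqref{eq:A} shows that the sum of $\beta_hf_h$ over all the steps $h$ of phase $a$ is $Y_{a+1}-Y_a$. Summing over the earlier phases, we obtain
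\begin{equation}\label{eq:Z}
 Z_i=\kappa X_{\nu(i)}(x)+Y_a+\sum_{\substack{h<i\\ h\text{ of phase }a}}\beta_hf_h.
\end{equation}
Each term of the last sum is an integer multiple of $P_a$, because $P_a^2\mid\beta_h$ and $P_af_h\in\mathbb Z$. So $Z_i$ is an integer and, by the choice of $\kappa$ and the $\kappa_{a,l}$,
\[
 Z_i\equiv X_{\nu(i)}(x)\pmod Q\qquad\text{and}\qquad Z_i\equiv A_{a,l}\pmod{p_{a,l}}\quad\text{for each }l.
\]
By the definition of $\theta_i$ and by~\eqref{eq:rho},
\[
 \theta_iZ_i\equiv\rho_k(x)+\sum_l\sigma_{j,k}(l)\,\lambda_{a,l}A_{a,l}\equiv f_i\pmod1.
\]
Thus $u_i$ is an integer. By Claim~1, $\sum_l|A_{a,l}|\leq Bt+3B\leq2Bt$ for every $a$. The three terms of~\eqref{eq:Z} therefore have absolute value at most $P^2$, $4BtP^2$, and $Bt\cdot3BP^2\cdot6/B$, respectively. As $P>t^6$, we conclude that $|u_i|\leq|Z_i|+1\leq24BtP^2\leq P^3$.

By Claims 2 and 3, the solution is small.
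\end{proof}

\subsection{The graph $G$}\label{ssec:graph}

Fix the system of Lemma~\ref{lem:system}. Write $c_i=P\theta_i\in[P]$, and use the unknowns $r_i=Pf_i$ in place of the $f_i$. Equation~\eqref{eq:system} becomes $Z_i=(Pu_i+r_i)/c_i$. For $i>T$, we subtract equation $i-T$ from equation $i$. This gives the equivalent system
\begin{align*}
 \frac{Pu_i+r_i}{c_i}-C_i(x)-\sum_{h<i}\frac{\beta_hr_h}P&=0&&(1\leq i\leq T),\\
 \frac{Pu_i+r_i}{c_i}-\frac{Pu_{i-T}+r_{i-T}}{c_{i-T}}-\sum_{h=i-T}^{i-1}\frac{\beta_hr_h}P&=0&&(T<i\leq d).
\end{align*}
Multiplying by $Pc_i$ and $Pc_ic_{i-T}$, respectively, makes all the coefficients integers of absolute value at most $P^5$. The coefficient matrix has rank $d$. We make the following definitions.
\begin{itemize}\renewcommand\labelitemi{--}
 \item $M$ is the matrix having one copy of the column of each $x_s$, $P^3$ copies of the column of each $u_i$, and $6P/B$ copies of the column of each $r_i$. It has rank $d$ and at most $3dP^3$ columns.

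 \item The columns of the $x_s$ have \emph{level} $0$, and the columns of $u_i$ and $r_i$ have level $i$. A column of level $i$ vanishes outside the rows with index in $\{i,\ldots,i+T\}$.

 \item $\pi$ is the map that adds up the copies of each unknown. It sends $\ker M$ linearly onto the solution space.

 \item $G_0$ is the graph with a \emph{row vertex} for each row of $M$ and a \emph{column vertex} for each column, joined as follows. For each nonzero entry $c$ of $M$, its row and column vertices are joined by $|c|$ paths with new internal vertices. These paths have length $5$ if $c>0$ and length $3$ if $c<0$.

 \item $n_0=|V(G_0)|$ and $H=\lceil n_0/t\rceil$. The graph $G$ arises from $G_0$ by attaching a pendant path of length $2H$ to each of the $t$ column vertices of level $0$.
\end{itemize}
We have $t\leq n_0\leq d+3dP^3(1+4(T+1)P^5)\leq dP^9$. Hence the order $n=n_0+2tH$ of $G$ satisfies
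\begin{equation}\label{eq:n}
 n\leq3tH\qquad\text{and}\qquad t\leq n\leq5n_0\leq dP^{10}.
\end{equation}

\begin{lem}\label{lem:graph}
$G$ is bipartite and has treewidth at most $T+1$. Restriction to the column vertices is an isomorphism from $\N(G)$ onto $\ker M$. On $\N(G)$, every other coordinate is either identically zero or, up to sign, equal to a fixed column coordinate.
\end{lem}
\begin{proof}
Let $S$ consist of the column vertices and the vertices at even distance from the column vertex along one of the added paths. Let $R$ consist of the remaining vertices. This is a bipartition. Each added path contributes equally many new vertices to $S$ and to $R$, so $|S|-|R|=\dim\ker M$.

Let $z$ vanish on $R$. The equations at the new path vertices in $R$ say that, along each path, the values on $S$ alternate between the value at the column vertex and its negative. Given this, the paths of an entry $c$ contribute $c$ times the column value to the equation at the row vertex. So the equations at the row vertices say that the column values form a vector of $\ker M$. The assertions about $\N(G)$ now follow from Lemma~\ref{lem:side}.

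For $0\leq i\leq d$, form a bag from the row vertices with index in $\{i,\ldots,i+T\}$, and arrange these bags in a path. For each column vertex $v$ of level $i$, attach to the $i$th bag a copy of it with $v$ added. This bag has size at most $T+2$ and contains both ends of each path from $v$ to a row vertex. Each such path, and each pendant path, can be covered by attaching a chain of bags of size at most $3\leq T+2$.
\end{proof}

In particular, the $q$-vectors of $\N(G)$ correspond to the $q$-vectors of $\ker M$, and likewise for $1$-vectors. The next proof is the usual construction of a banded null basis for a banded matrix (compare~\cite{BHKLPW}).

\begin{lem}\label{lem:sparse}
$\spa(G)\leq(T+2)n$.
\end{lem}
\begin{proof}
Order the columns of $M$ by level. For each column $v$ in the span of the preceding ones, choose $z_v\in\ker M$ whose last nonzero is at $v$ and whose first nonzero is as late as possible. These vectors form a basis of $\ker M$. By Lemma~\ref{lem:graph}, it suffices to show that at most $T+2$ of them are nonzero at any given column $v_0$.

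Let $i$ be the level of $v_0$. Write each $z\in\ker M$ as $z'+z''$, where $z'$ is its part on the columns up to and including $v_0$. Then $Mz'=-Mz''$ vanishes outside rows $i,\ldots,i+T$. Suppose that $z_v(v_0)\neq0$ for more than $T+1$ columns $v$ after $v_0$. Then some nontrivial combination $z$ of these $z_v$ has $Mz''=0$. Let $v$ be the last column whose vector occurs in this combination. The vector $z''\in\ker M$ has its last nonzero at $v$ and its first nonzero after $v_0$, contradicting the choice of $z_v$. The only other basis vector that can be nonzero at $v_0$ is $z_{v_0}$.
\end{proof}

\begin{lem}\label{lem:dense}
$G$ is admissible, and $\spa_q(G)\geq dn/(3t)$.
\end{lem}
\begin{proof}
The kernel of $\pi$ is spanned by the vectors $e_v-e_{v'}$, where $v$ and $v'$ are copies of the same unknown. By our choice of the numbers of copies, each small solution is the image under $\pi$ of a $1$-vector of $\ker M$. The small solutions span the image of $\pi$ by Lemma~\ref{lem:system}. So $\ker M$ is spanned by $1$-vectors, and $G$ is admissible.

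Let $z\in\ker M$ be a $q$-vector, and let $(x,u,r)=\pi(z)$. This is an integer solution with $|r_i|\leq6qP/B<P$ for each $i$. Suppose that $x=0$. If $r_h=0$ for all $h<i$, then $Z_i=0$, so $Pu_i+r_i=0$, which forces $u_i=r_i=0$. By induction, $\pi(z)=0$.

Hence every $q$-vector $z\in\ker M$ with $\pi(z)\neq0$ is nonzero at some column of level $0$. The corresponding vector of $\N(G)$ then has $H$ nonzeros on a pendant path. The image of $\pi$ has dimension $t+d$, so every $q$-basis contains at least $d$ such vectors. By~\eqref{eq:n}, $\spa_q(G)\geq dH\geq dn/(3t)$.
\end{proof}

\subsection{Main result}\label{ssec:main}

By~\eqref{eq:d}, \eqref{eq:n}, and Lemmas~\ref{lem:system} and~\ref{lem:dense}, every choice of parameters satisfying~\eqref{eq:param} gives a graph $G$ with
\begin{equation}\label{eq:summary}
 \ln\frac{\spa_q(G)}n\geq\frac t{4B^2}-\ln(6t)
 \qquad\text{and}\qquad
 \ln t\leq\ln n\leq\frac t{4B^2}+\frac{10\,t\ln B}T+80\,m\ln t.
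\end{equation}

\begin{thm}\label{thm:main}
For all integers $q\geq1$ and $w\geq2$, there are arbitrarily large admissible bipartite graphs $G$ of treewidth at most $w$ such that
\[
 \spa(G)\leq(w+1)n\qquad\text{and}\qquad
 \spa_q(G)\geq n^{1+w/(w+6000q^2\ln8q)},
\]
where $n=|V(G)|$. In particular, if $\varepsilon>0$ and $w\geq6000\,\varepsilon^{-1}q^2\ln8q$, then $\spa_q(G)\geq n^{2-\varepsilon}$.
\end{thm}
\begin{proof}
Let $T=w-1$ and $t=m^2$, and let $m$ tend to infinity through the multiples of $T$. Then~\eqref{eq:param} holds for large $m$. By Lemmas~\ref{lem:graph}, \ref{lem:sparse}, and~\ref{lem:dense}, the graph $G$ is admissible and bipartite, has treewidth at most $w$, and satisfies $\spa(G)\leq(w+1)n$. Since $m\ln t=o(t)$, \eqref{eq:summary} gives
\[
 \liminf_{m\to\infty}\frac{\ln(\spa_q(G)/n)}{\ln n}
 \geq\frac T{T+40B^2\ln B}
 \geq\frac w{w+5120q^2\ln8q},
\]
where we used $T\geq w/2$ and $B=8q$. As $5120<6000$, the stated bound holds for all large $m$.
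\end{proof}

The construction also applies when $q$ grows with $n$. The corollary below should be compared with the price $O(\log^2n)$ that Corollary~\ref{cor:upper} guarantees for $q=\lceil\ln n\rceil$.

\begin{cor}\label{cor:growing}
For each $\varepsilon\in(0,1/2)$, there are arbitrarily large admissible bipartite graphs $G$ of treewidth at most $2$ such that $\spa(G)\leq3n$ and
\[
 \spa_{q'}(G)\geq n\,(\ln n)^{(\ln\ln n)/45}\qquad\text{for every positive integer }q'\leq(\ln n)^{1/2-\varepsilon}.
\]
\end{cor}
\begin{proof}
Let $q$ tend to infinity, and take $T=1$, $\ell=\lceil\ln B\rceil$, and $m=t=B^2\ell^2$. For large $q$ we have $\ell^2\geq4\ln(B^3\ell^2)$, so~\eqref{eq:param} holds and Lemmas~\ref{lem:graph}, \ref{lem:sparse}, and~\ref{lem:dense} apply. By~\eqref{eq:summary}, $\ln n=O(B^2\ell^3)$. Hence, for large $q$, we have $(\ln n)^{1/2-\varepsilon}\leq q$ and $\ln\ln n\leq3\ell$. For $q'\leq q$, every $q'$-basis is a $q$-basis. So~\eqref{eq:summary} gives, again for large $q$,
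\[
 \ln\frac{\spa_{q'}(G)}n\geq\frac{\ell^2}4-\ln(6B^2\ell^2)\geq\frac{\ell^2}5\geq\frac{(\ln\ln n)^2}{45}.\qedhere
\]
\end{proof}

\begin{rmk}
For fixed $w\geq2$ and large $q$, Theorem~\ref{thm:main} and Corollary~\ref{cor:upper} place the worst-case exponent of the price between $\Omega(1/(q^2\log q))$ and $O(1/q)$. Its exact order remains open.
\end{rmk}

\end{document}
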